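# The price of ranking in federated client selection with independent delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server that trains $J$ models with $k\ge2$ clients each can give every client an index, sort the clients, and cut the list into groups. Each group then waits for its slowest member. We ask how much expected delay this loses when the index is chosen as well as possible. For independent delays and energy budgets that do not bind, the best worst-case ratio of a deterministic index of a client's own delay law is exactly
$$\sigma_k=\frac{1+\sqrt{4k-3}}{2}$$
for every $J$. The expected maximum of $\sigma_k$ copies of the delay, extended to non-integer $\sigma_k$, attains this ratio, whereas the mean has ratio $k$. In the same setting, choosing among the sets selected by $d$ indices, with regrouping allowed, gives $k^{1/(d+1)}$ up to an additive constant. For increasing failure rates, one index gives $\Theta(\sqrt{\log k})$. When budgets may bind, we consider time-invariant indices that are also nondecreasing in the client's own virtual energy queue. Their best long-run ratio is exactly $k$, even for deterministic delays.

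*Keywords:* Client selection, Federated learning, Index policies, Lyapunov optimization

## 1. Introduction

In synchronous federated learning (FL), a model is updated only after all of its selected clients have reported. A server that trains several models must therefore decide which clients to use and which of them should wait for one another. The EACS-FL algorithm of Zhu et al. [1] makes both decisions with one sort. It adds each client's estimated mean delay to a virtual energy queue term, takes the $Jk$ smallest values, and cuts them into consecutive groups of $k$.

This step minimizes the sum of the group maxima of the indices [1, Theorem 2]. The quantity of interest, however, is the expected sum of the group maxima of the delays. The two differ for two reasons.

First, steady delays and rare stalls combine differently. A group of $k$ steady clients is as fast as one of them. A group of $k$ clients that rarely stall is almost $k$ times slower than one of them. An index must compare the two kinds without knowing who else will be in the group.

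Second, energy budgets force fast clients to rest. If they rest in the same round, one round is slow. If they rest in turn, many rounds are slow. A client's own queue does not say when the others will rest.

We ask how much of the resulting loss comes from a poor index and how much comes from ranking itself. We call the best worst-case ratio in a class of index rules its *price of ranking*. Throughout, delays are independent and indices are deterministic. The contributions are as follows.

- With budgets that do not bind, the price is exactly $\sigma_k\approx\sqrt k$ (Theorem 1). For $k=2$, the group size in the experiments of [1], it is the golden ratio. For bounded delays, the optimal index can be learned online (Corollary 1).
- In that setting, the price with $d$ candidate indices and regrouping lies between $k^{1/(d+1)}-1$ and $k^{1/(d+1)}+3$ (Theorem 2). For delays with increasing failure rate, one index has price $\Theta(\sqrt{\log k})$, while the mean has ratio $\Theta(\log k)$ (Theorem 3).
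- With general budgets, the price for time-invariant indices that are nondecreasing in the client's own queue is exactly $k$ (Theorem 4). The index of EACS-FL with known means attains it. Keeping the queue and the delay index as separate numbers restores the ratio $\sigma_k$.

## 2. Related works

Nishio and Yonetani [2] select FL clients greedily under a deadline. Xia et al. [3] and Huang et al. [4] combine bandit estimates with fairness queues, and [4] keeps the queue term outside the maximum delay. Zhu et al. [1] treat several models and individual energy budgets. These works analyze particular algorithms and do not bound what all index rules can achieve.

Kleinberg and Raghu [5] study individual scores for *maximizing* an expected maximum. They show that scores, including the expected best of $k$ samples, give a constant ratio and cannot be exact. Sekar et al. [6] extend such replication scores to submodular objectives and several groups. Mehta et al. [7] give an approximation scheme, and a quantile score for monotone hazard rates. Like [5], our lower bounds set steady laws against rare-event laws.

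Eppstein and Lueker [8] formulate the minimization problem for one group and solve it for a fixed number of possible values. They also note that approximation results do not transfer under a change of sign. Pinedo [9] studies the smallest-variance-first rule for batching random jobs.

The closest inequality is due to Hamza et al. [10]. For $k$ independent nonnegative variables, let $M_i$ be the expected maximum of $k$ copies of the $i$th, and let $\bar M$ be the average of the $M_i$. They prove that the expected maximum of the variables lies between $\bar M$ and $\bar M+(1-1/k)\max_iM_i$.

We know of no earlier ratio below $k$ for an index rule in the minimization problem, and no lower bound for all indices. Theorem 1 shows that the replication score of [5,6] also has ratio exactly $k$. To do better, we extend the upper bound of [10] to any real number of copies, any number of variables, and arbitrary dependence.

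## 3. System model and problem formulation

### 3.1. System overview

There are $N$ clients and $J\ge1$ models. Fix $k\ge2$ and put $K=Jk\le N$. In each round the server chooses a *schedule*, which consists of disjoint sets $S_1,\dots,S_J$ of $k$ clients each. We study delay only, and do not model accuracy or the matching of data to models.

### 3.2. System modeling

**Delay.** Client $i$ has a delay $D_i\ge0$ with distribution function $F_i$ and finite mean $\mu_i$. Delays are independent across clients and rounds, and their laws do not depend on the round or the model. Write
$$u(S)=\mathbb E\max_{i\in S}D_i,\qquad \pi_i(x)=\mathbb E(D_i-x)^+ .$$
The cost of a schedule is $C=\sum_j u(S_j)$, the expected per-round objective of problem (P1) in [1].

**Energy.** Client $i$ spends a fixed energy $c_i>0$ per participation. Its budget allows it to participate in a long-run fraction $b_i\in(0,1]$ of the rounds. An instance is feasible if $\sum_i b_i\ge K$. Let $I_i(t)$ indicate that $i$ is selected in round $t$. Its virtual queue, measured in units of $c_i$, is
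$$Z_i(1)=0,\qquad Z_i(t+1)=[Z_i(t)+I_i(t)-b_i]^+ .$$
Budgets are *slack* if every $b_i=1$. All queues then stay at zero, as they do under Assumption 1 of [1].

### 3.3. Problem formulation

**Slack budgets.** Let $\mathrm{OPT}$ be the least cost of a schedule. An *index* is any real function $\varphi$ of a delay law. It may depend on $k$ and $J$, and need not be continuous or monotone. *Sort-and-cut* takes the $K$ clients of smallest index, breaking ties by client number, and cuts them into consecutive groups. The *ratio* of $\varphi$ is the least $R$ such that $C\le R\cdot\mathrm{OPT}$ on every instance.

A *$d$-index rule* has $d$ indices, each of which proposes its $K$ lowest clients. The server knows all the laws, picks one of the $d$ sets, and may partition it in any way. Its ratio is defined likewise.

**General budgets.** Let $\mathrm{OPT}(b)$ be the least expected cost of a random schedule that uses each client $i$ with probability at most $b_i$. A *queue-index rule* applies sort-and-cut to $\varphi(F_i,b_i,c_i,Z_i(t))$, where $\varphi$ is nondecreasing in its last argument.

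A rule is *admissible* if $\limsup_T T^{-1}\sum_{t\le T}I_i(t)\le b_i$ for all clients in all feasible instances. Its long-run cost $\bar C$ is the limit superior of its average cost. Since Lyapunov methods are accurate only as a parameter $V$ grows, we compare families of rules. A family of admissible rules has ratio at most $R$ if
$$\limsup_{V\to\infty}\bar C_V\le R\cdot \mathrm{OPT}(b)$$
on every feasible instance. With known means, the index of EACS-FL is $V\mu_i+c_i^2Z_i(t)$.

### 3.4. Problem transformation

For real $s\ge1$, define
$$\rho_s(i)=\int_0^\infty\bigl(1-F_i(x)^s\bigr)\,dx .$$
For integer $s$, this is the expected maximum of $s$ independent copies of $D_i$. For real $s$, it is the dual-power premium of actuarial science [11]. We replace $u$ by
$$W_s(S)=\Bigl(1-\frac1s\Bigr)\max_{i\in S}\rho_s(i)+\frac1s\sum_{i\in S}\rho_s(i),$$
and put
$$R_s=\max\Bigl\{s,\;1+\frac{k-1}{s}\Bigr\}.$$
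The minimum of $R_s$ is $\sigma_k$, attained at $s=\sigma_k$.

**Lemma 1.** *If $\rho=\rho_s(i)$, then $\pi_i\bigl((1-1/s)\rho\bigr)\le\rho/s$.*

**Proof.** Let $z=(1-1/s)\rho$ and $p=\Pr(D_i>z)$. We may assume $p>0$. The function $g(v)=1-(1-v)^s$ is increasing and concave on $[0,1]$, with $g(0)=0$. So $g(1-F_i(x))\ge g(p)$ for $x<z$, and $g(1-F_i(x))\ge(1-F_i(x))\,g(p)/p$ for $x\ge z$. Integrating gives
$$\rho\ge z\,g(p)+\pi_i(z)\,g(p)/p .$$
The inequality $(1-p)^{s-1}(1+(s-1)p)\le1$ rearranges to $p/g(p)\le 1/s+(1-1/s)p$. Hence
$$\pi_i(z)\le \rho\,p/g(p)-pz\le\rho/s.\qquad\square$$

**Lemma 2.** *Let $S$ be a nonempty set of clients, $s\ge1$ a real number, and $n$ a positive integer.*

*(a) $u(S)\le W_s(S)$, even for dependent delays. In particular, $u(S)\le2\max_{i\in S}\rho_n(i)$ if $|S|\le n$.*

*(b) If $|S|=k$, then $W_s(S)\le R_s\,u(S)$.*

*(c) If $|S|=n$, then $\sum_{i\in S}\rho_n(i)\le n\,u(S)$.*

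**Proof.** For every $x\ge0$ we have the standard bound [12]
$$u(S)\le x+\sum_{i\in S}\pi_i(x).\tag{1}$$
Take $x=(1-1/s)\max_{i\in S}\rho_s(i)$. Each $\pi_i$ is nonincreasing, so Lemma 1 gives (a).

For (b), give weight $w_i=1/R_s$ to one client of largest $\rho_s$, and weight $w_i=1/(sR_s)$ to each other client. Then $\sum_i w_i\le1$ and $sw_i\le1$. Apply the weighted AM–GM inequality, placing the unused weight on the number 1:
$$\sum_{i\in S} w_i(1-F_i^s)\le1-\prod_{i\in S}F_i^{sw_i}\le1-\prod_{i\in S}F_i .$$
Integration gives $W_s(S)/R_s\le u(S)$. The same argument with $s=n$ and $w_i=1/n$ gives (c), which is the lower bound of [10]. $\square$

## 4. Client selection algorithms

### 4.1. Basic solution

**Lemma 3.** *For any real scores $y_i$ and any $s\ge1$, sort-and-cut minimizes*
$$\sum_j\Bigl[\Bigl(1-\frac1s\Bigr)\max_{i\in S_j}y_i+\frac1s\sum_{i\in S_j}y_i\Bigr].$$

**Proof.** The $K$ smallest scores minimize the additive part. For the maxima we argue as in [1, Theorem 2]. In any schedule, the $j$ groups with the smallest maxima contain $jk$ clients. So the $j$th smallest group maximum is at least the $jk$th smallest score. Sort-and-cut attains equality for every $j$. $\square$

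### 4.2. Detailed algorithms

Algorithm 1 learns the index $\rho_{\sigma_k}$. It applies optimism to whole distributions, as in [13].

> **Algorithm 1** (slack budgets, unknown laws on $[0,1]$, horizon $T$)
> 1. Observe each client once.
> 2. In each round, let $\hat F_i$ be the empirical law of the $n_i$ observations of client $i$, and let $e_i=\sqrt{\ln(2NT^2)/(2n_i)}$.
> 3. Apply sort-and-cut to $\hat q_i=\rho_{\sigma_k}(\hat F_i)-\sigma_ke_i$, and observe the selected delays.

Algorithm 2 is the drift-plus-penalty method [14] applied to $W_s$.

> **Algorithm 2** (general budgets, known laws, parameters $s\ge1$ and $V>0$)
> 1. In round $t$, choose a schedule minimizing $V\sum_jW_s(S_j)+\sum_{i\in\cup_jS_j}c_i^2Z_i(t)$.
> 2. Update the queues.

For $s=1$, step 1 is solved by sort-and-cut on the index of EACS-FL. For general $s$, Lemma 3 lets us group the chosen clients in increasing order of $\rho_s$. The $m$th chosen client then contributes $c_i^2Z_i(t)+V\rho_s(i)/s$, plus $V(1-1/s)\rho_s(i)$ if $k$ divides $m$. A dynamic program over the sorted list solves this in $O(NK)$ time.

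### 4.3. Theoretical analysis

All four theorems hold for every $k\ge2$ and $J\ge1$, under the independence assumption of Section 3.2. Their proofs are in the Appendix.

**Theorem 1.** *Suppose budgets are slack.*

*(a) For every $s\ge1$, the index $\rho_s$ has ratio exactly $R_s$.*

*(b) Every index has ratio at least $\sigma_k$. This holds even for delays in $[0,1]$, and even if the selected clients are regrouped optimally.*

*Hence the price of ranking is exactly $\sigma_k$.*

The mean $\rho_1$ and the replication score $\rho_k$ both have ratio $k$. The first underweights rare stalls and the second overweights them.

**Corollary 1.** *For slack budgets and delays in $[0,1]$, the expected cost of Algorithm 1 over the $T$ rounds after initialization is at most*
$$\sigma_kT\cdot\mathrm{OPT}+\sigma_k\sqrt{8NKT\ln(2NT^2)}+J .$$

**Theorem 2.** *Suppose budgets are slack, and let $d\ge1$ and $\lambda=k^{1/(d+1)}$. Every $d$-index rule has ratio at least $\lambda-1$. Some $d$-index rule has ratio at most $\lambda+3$, and it needs to compare only $2d$ schedules obtained by sorting.*

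So $\Theta(\log k)$ indices are necessary and sufficient for a constant ratio. For example, $\lceil\log_2k\rceil$ indices give ratio at most 5.

The lower bounds above use rare, long stalls, but a gap remains for light tails. Say that a delay has *increasing failure rate* (IFR) if it is distributed as $g(E)$, where $E$ is a unit exponential and $g$ is nonnegative, nondecreasing and concave. This class contains constants, shifted exponentials, and their truncations at a deadline. Let $H_n=\sum_{m\le n}1/m$.

**Theorem 3.** *Suppose budgets are slack and all delays are IFR. Every index has ratio at least $\sqrt{H_k}$. If $s$ is the least integer with $H_s\ge\sqrt{H_k}$, then $\rho_s$ has ratio at most $12\sqrt{H_k}+4$. The ratio of the mean lies between $H_k$ and $8H_k+4$.*

**Theorem 4.** *Allow arbitrary feasible budgets.*

*(a) Algorithm 2 is admissible and satisfies*
$$\bar C\le R_s\,\mathrm{OPT}(b)+\frac1{2V}\sum_ic_i^2 .$$

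*(b) Every family of admissible queue-index rules has ratio at least $k$. This holds even if every delay is the constant 0 or 1, and however the selected clients are grouped.*

*Hence the price of ranking for queue-index rules is exactly $k$, attained by $V\mu_i+c_i^2Z_i(t)$.*

With $s=\sigma_k$, Algorithm 2 has ratio at most $\sigma_k<k$. It uses the same queues, but does not merge them with the delay into one number.

## 5. Numerical illustration

We ran no training experiments. The table evaluates the exact ratios in Theorems 1 and 4.

| Group size $k$ | 2 | 3 | 7 | 21 | 100 |
|---|---|---|---|---|---|
| Mean index, slack budgets | 2 | 3 | 7 | 21 | 100 |
| Best index, slack budgets | 1.618 | 2 | 3 | 5 | 10.46 |
| Best queue index, general budgets | 2 | 3 | 7 | 21 | 100 |

For a small example with budgets, take $J=1$, $k=2$ and all $c_i=1$. Two clients have delay 0 and rates $9/10$ and $10/11$. Two others have delay 1 and rate 1. If the fast clients rest together, the average cost is $1/10$. Under the index $V\mu_i+Z_i(t)$ with any $V\ge1$, they eventually rest with periods 10 and 11. The average cost is then $1-\frac9{10}\cdot\frac{10}{11}=\frac2{11}$.

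## 6. Conclusion

For independent delays, the best deterministic index loses exactly $\sigma_k$ under slack budgets, and the best queue-index rule loses exactly $k$ under general budgets. A better index therefore helps in the first case. In the second case, the worst-case ratio can improve only outside the class of queue-index rules. Theorem 4(b) does not cover indices that use the round number or random bits. Whether a shared clock lowers their price to $O(\sqrt k)$ remains open.

## Appendix

We use two elementary facts throughout. First, any partition of a set $U$ costs at least $u(U)$. In particular, the set $U^*$ used by an optimal schedule has $u(U^*)\le\mathrm{OPT}$. Second, if $0\le y_1\le\dots\le y_K$, then comparing each $y_{jk}$ with the next block of $k$ values gives
$$\sum_{j<J}y_{jk}\le\frac1k\sum_{m\le K}y_m .\tag{2}$$

Let $\delta_x$ be the constant delay $x$, and call a client with law $\delta_0$ a *zero*. In the slack lower bounds, the clients with a distinguished law $B$ get the highest client numbers. Write $\delta_x\prec B$ if $\varphi(\delta_x)\le\varphi(B)$. A $\delta_x$ client precedes all $B$ clients if $\delta_x\prec B$, and follows them all otherwise.

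**Lemma 4.** *Let $\varphi$ have ratio $R$, with any regrouping allowed. Let $B$ have mean $\mu>0$, let $X_1,X_2,\dots$ be independent with law $B$, and let $x,x'>0$.*

*(i) If $\delta_x\prec B$, then $R\ge x/\mu$.*

*(ii) If $\delta_{x'}\not\prec B$, then $R\ge\rho_k(B)/x'$.*

*(iii) If both conditions hold, then $R\ge\mathbb E\max(x,X_1,\dots,X_{k-1})/x'$.*

**Proof.** For (i), take $K-1$ zeros, one $\delta_x$ client and one $B$ client. The $\delta_x$ client is selected, while $\mathrm{OPT}\le\mu$.

For (ii), take $K-k$ zeros, $K$ clients with law $B$, and $k$ clients with law $\delta_{x'}$. No $\delta_{x'}$ client is selected, so at least $k$ of the $B$ clients are. Here $\mathrm{OPT}\le x'$.

For (iii), add one $\delta_x$ client to the instance in (ii). It is selected together with at least $k-1$ of the $B$ clients. $\square$

**Proof of Theorem 1.** Let $(S_j)$ be the schedule chosen by $\rho_s$, and let $(S_j^*)$ be optimal. Lemmas 2 and 3 give
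$$C\le\sum_jW_s(S_j)\le\sum_jW_s(S_j^*)\le R_s\,\mathrm{OPT}.$$

Now let $\varphi$ be any index, with ratio $R$. Let $B$ equal 1 with probability $\varepsilon$ and 0 otherwise. Put $a=\sup\{x\in(0,1]:\delta_x\prec B\}$. If this set is empty, Lemma 4(ii) with $x'\downarrow0$ gives $R=\infty$. Otherwise, let $x\to a$ within the set and $x'\downarrow a$. Parts (i) and (iii) of Lemma 4 give
$$R\ge\max\Bigl\{\frac a\varepsilon,\;1+\frac{(1-a)\bigl(1-(1-\varepsilon)^{k-1}\bigr)}{a}\Bigr\},$$
where the second bound is trivial if $a=1$.

Let $\varepsilon\to0$ along a sequence on which $a/\varepsilon\to\alpha\in[0,\infty]$. If $\alpha$ is $0$ or $\infty$, then $R=\infty$. Otherwise
$$R\ge\max\{\alpha,\,1+(k-1)/\alpha\}\ge\sigma_k,$$
which proves (b). For $\varphi=\rho_s$ we have $a=1-(1-\varepsilon)^s$. So $\alpha=s$ and $R\ge R_s$, which completes (a). $\square$

**Proof of Corollary 1.** Massart's inequality [15] states that an empirical law of $n$ samples satisfies $\Pr(\|\hat F-F\|_\infty>e)\le2\exp(-2ne^2)$. Take a union bound over clients and over $n\le T$. With probability at least $1-1/T$, we have $\|\hat F_i-F_i\|_\infty\le e_i$ throughout.

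The map $v\mapsto v^{\sigma_k}$ is $\sigma_k$-Lipschitz on $[0,1]$. So on this event
$$0\le\rho_{\sigma_k}(i)-\hat q_i\le2\sigma_ke_i .$$
Replacing $\rho_{\sigma_k}$ by $\hat q$ therefore lowers $W_{\sigma_k}(S)$ by an amount between 0 and $2\sigma_k\sum_{i\in S}e_i$. By Lemmas 2 and 3, the schedule of each round costs at most $\sigma_k\mathrm{OPT}+2\sigma_k\sum_iI_i(t)e_i$.

By Cauchy–Schwarz, $\sum_t\sum_iI_i(t)n_i^{-1/2}\le2\sqrt{NKT}$. The failure event adds at most $J$ to the expected cost. $\square$

The next lemma is the threshold argument of the prophet inequality [16].

**Lemma 5.** *If $x\ge u(S)$, then $\sum_{i\in S}\pi_i(x)\le u(S)$.*

**Proof.** Put $v=u(S)$ and $P=\Pr(\max_{i\in S}D_i\le v)$, which is positive. Scan $S$ in a fixed order and stop at the first delay above $v$. Each client is reached with probability at least $P$, independently of its own delay. The stopped value, taken as 0 if we never stop, is at most the maximum. So
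$$v\ge v(1-P)+P\sum_{i\in S}\pi_i(v).$$
Hence $\sum_{i\in S}\pi_i(v)\le v$, and each $\pi_i$ is nonincreasing. $\square$

**Proof of Theorem 2.** *Lower bound.* Let $B$ be as in the proof of Theorem 1, with $\varepsilon\le1/k$. For $0\le l\le d$, let $A_l$ be the constant delay $(\lambda^l-1)\varepsilon$. For each of the $d$ indices $\varphi$, let $m(\varphi)$ be the largest $l\ge1$ with $A_l\prec B$, or 0 if there is none. Some $m\in\{0,\dots,d\}$ differs from every $m(\varphi)$.

Take $K-k$ zeros, $k-1$ clients with law $A_m$, one client with each law $A_l$ for $l>m$, and $K$ clients with law $B$. Then $\mathrm{OPT}\le\lambda^m\varepsilon$.

- If $m(\varphi)>m$, some $A_l$ with $l>m$ precedes every $B$ client. The zeros and the $A_m$ clients number only $K-1$, so a client $A_l$ with $l>m$ is selected. The cost is at least $(\lambda^{m+1}-1)\varepsilon$.
- If $m(\varphi)<m$, every $A_l$ with $l\ge m$ follows all $B$ clients. At least $k$ of the $B$ clients are selected, and the cost is at least $1-(1-\varepsilon)^k$.

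The ratio is thus at least $\min\{\lambda-1,\ (1-(1-\varepsilon)^k)/(\varepsilon\lambda^d)\}$. The second term tends to $\lambda$ as $\varepsilon\to0$.

*Upper bound.* Let $\tau_s(i)$ be the unique $\tau\ge0$ with $s\,\pi_i(\tau)=\tau$. Then $\pi_i(x)\le x/s$ exactly when $x\ge\tau_s(i)$, and $\pi_i(x)\ge x/s$ exactly when $x\le\tau_s(i)$. For $s\le s'$, it follows that
$$\tau_s\le\tau_{s'}\le(s'/s)\,\tau_s .$$

Write $O=\mathrm{OPT}$, and let $z_1\le z_2\le\cdots$ be the sorted values of $\tau_k$. Lemma 5 applied to $k$ copies of one client gives $\tau_k\le\rho_k$. Lemma 2(c) and (2) then give the first two of the following bounds, and Lemma 5 gives the third:
$$\sum_{m\le K}z_m\le kO,\qquad\sum_{j<J}z_{jk}\le O,\qquad\sum_{i\in U^*}\pi_i(O)\le O.\tag{3}$$

For $0\le l\le d$, let $U_l$ be the $K$ lowest clients under $\tau_{\lambda^l}$, and let $\theta_l$ be the largest value of this index in $U_l$. The third bound in (3) gives $\theta_0\le O$. Also $\theta_l\le\lambda\theta_{l-1}$. The rule proposes $U_1,\dots,U_d$, and groups each set both by its own index and by $\tau_k$.

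*Case 1: $\theta_d\le O$.* Put $s=\lambda^d$, and let $y_1\le\dots\le y_K$ be the values of $\tau_s$ on $U_d$. Then $y_m\le z_m$. Group $U_d$ by $\tau_s$, and apply (1) to group $j$ with $x=y_{jk}$. Each member satisfies $\pi_i(y_{jk})\le\pi_i(\tau_s(i))=\tau_s(i)/s$. By (3),
$$C\le\theta_d+\sum_{j<J}y_{jk}+\frac1s\sum_{m\le K}y_m\le(2+\lambda)O .$$

*Case 2: $\theta_d>O$.* Let $l\ge1$ be least with $\theta_l>O$, and put $\theta=\theta_l$ and $s=\lambda^l$. Then $\theta\le\lambda O$. Members of $U_l$ have $\pi_i(\theta)\le\theta/s$, and nonmembers have $\pi_i(\theta)\ge\theta/s$. So $U_l$ minimizes $\sum\pi_i(\theta)$ among sets of size $K$, and by (3) this minimum is at most $O$. By (1), any group within $U_l$ costs at most $(\lambda+1)O$.

If $J>1$, the $(J-1)k$ lowest clients under $\tau_k$ satisfy $\tau_s\le\tau_k\le z_{(J-1)k}\le O<\theta$. They therefore belong to $U_l$, and they form its first $J-1$ groups when it is sorted by $\tau_k$. By (1) with $x=z_{jk}$, group $j$ costs at most $2z_{jk}$. By (3), these groups cost at most $2O$ in total. Hence $C\le(\lambda+3)O$. $\square$

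**Proof of Theorem 3.** Let $B$ be a unit exponential, so that $\rho_k(B)=H_k$. With $x=x'=\sqrt{H_k}$, one of parts (i) and (ii) of Lemma 4 applies and gives ratio at least $\sqrt{H_k}$. For the mean, part (ii) with $x'\downarrow1$ gives ratio at least $H_k$.

For the upper bounds, we first show that every IFR law satisfies
$$\rho_n\le2(H_n/H_m)\,\rho_m\qquad\text{for integers }1\le m\le n.\tag{4}$$
Let $M_n$ be the maximum of $n$ independent unit exponentials. It has mean $H_n$ and variance $\sum_{r\le n}r^{-2}\le H_n^2$. Jensen's inequality and concavity give
$$\rho_n=\mathbb Eg(M_n)\le g(H_n)\le(H_n/H_m)\,g(H_m).$$
Also $g(x)\ge g(H_m)\min(1,x/H_m)$, and
$$\mathbb E\min(M_m,H_m)=H_m-\tfrac12\mathbb E|M_m-H_m|\ge H_m/2 .$$
So $\rho_m\ge g(H_m)/2$, which proves (4).

Fix an integer $1\le s\le k$, and let $y_1\le\dots\le y_K$ be the selected values of $\rho_s$. Each $y_m$ is at most the $m$th smallest value of $\rho_s$ on $U^*$. We obtain three bounds.

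- By (4), $y_K\le2H_s\max_{i\in U^*}\mu_i\le2H_s\,\mathrm{OPT}$.
- By Lemma 2(c) for the $s$ highest members of $U^*$, $y_{K-s+1}\le\mathrm{OPT}$.
- By (2), $\rho_s\le\rho_k$ and Lemma 2(c), $\sum_{j<J}y_{jk}\le\mathrm{OPT}$.

Now apply Lemma 2(a). The $s$ highest members of the last group have expected maximum at most $2y_K$. By (4), its remaining members have expected maximum at most $4(H_k/H_s)y_{K-s+1}$. Likewise, each group $j<J$ costs at most $4(H_k/H_s)y_{jk}$. Therefore
$$C\le(4H_s+8H_k/H_s)\,\mathrm{OPT}.$$
Take $s=1$ for the mean. The least $s$ with $H_s\ge\sqrt{H_k}$ satisfies $s\le k$ and $H_s\le\sqrt{H_k}+1$, which gives the other bound. $\square$

**Proof of Theorem 4.** (a) Let $L(t)=\frac12\sum_ic_i^2Z_i(t)^2$ and $\beta=\frac12\sum_ic_i^2$. The queue update gives
$$L(t+1)-L(t)\le\beta+\sum_ic_i^2Z_i(t)\,(I_i(t)-b_i).$$
The chosen schedule does at least as well in step 1 as the optimal random schedule does on average. With Lemma 2, this yields
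$$L(t+1)-L(t)+VC(t)\le\beta+VR_s\,\mathrm{OPT}(b).$$
Summing over $t\le T$ proves the cost bound and shows that $L(T+1)=O(T)$. Since $\sum_{t\le T}I_i(t)\le b_iT+Z_i(T+1)$, the rule is admissible.

(b) Suppose a family $(\varphi_V)$ has finite ratio $R$. Set every $c_i=1$. Call a client *fast* if its delay is 0. Each instance below also has $K$ *slow* clients, with delay 1, rate 1 and the highest client numbers. Their queues stay at zero, so they share a constant index $\gamma_V$.

Consider a fast client with rate $1-1/p$, where $p\ge3$ is an integer. The integer $pZ$ rises by 1 when the client is selected. Otherwise it falls by $p-1$, truncated at zero. Let $h_V(p)$ be the least value of $pZ$ at which the client's index exceeds $\gamma_V$, or $\infty$ if there is none. By monotonicity, the client precedes all slow clients when $pZ<h_V(p)$. Otherwise it follows all $K$ of them and is not selected.

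*Step 1: $h_V(p)\ge p-1$ for all large $V$.* Take $K-1$ fast clients of rate 1, one of rate $1-1/p$, and one of rate $1/p$. Then $\mathrm{OPT}(b)=0$, so $\bar C_V\to0$.

Suppose $h_V(p)\le p-2$. The client of rate $1-1/p$ is then never selected in $p-1$ consecutive rounds, so its frequency is at most $1-1/(p-1)$. By admissibility, the client of rate $1/p$ has frequency at most $1/p$. On average, at least $1/(p-1)-1/p$ slow clients are therefore selected per round. Hence $\bar C_V\ge1/(kp(p-1))$, which is impossible for large $V$.

*Step 2: the rests do not align.* For $n\ge1$, put $p_i=(n+i)K!+1$ for $i=1,\dots,K$. These numbers are pairwise coprime. Indeed, a prime dividing $p_i$ and $p_j$ divides $(j-i)K!$, hence divides $K!$, while $p_i\equiv1\pmod{K!}$.

Take $K$ fast clients with rates $1-1/p_i$. Using all slow clients with probability $1/p_1$, and all fast clients otherwise, shows that $\mathrm{OPT}(b)\le J/p_1$.

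There are only $K$ fast clients, so client $i$ is selected exactly when $p_iZ_i<h_V(p_i)$. This threshold is finite by admissibility. For large $V$ it is at least $p_i-1$ by Step 1. After first reaching the threshold, the client therefore rests once, works for $p_i-1$ rounds, and repeats.

By the Chinese remainder theorem, the long-run fraction of rounds in which some fast client rests is $1-\prod_i(1-1/p_i)$, whatever the phases. Each such round uses a slow client and costs at least 1. Thus
$$R\ge\frac{p_1}{J}\Bigl(1-\prod_{i=1}^K\bigl(1-\tfrac1{p_i}\bigr)\Bigr).$$
As $n\to\infty$, the right side tends to $K/J=k$. Part (a) with $s=1$ gives the matching upper bound. $\square$
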